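# A Replication Law for Pooled Biomolecular Data Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled screens put many molecules into each measurement and leave a learning algorithm to untangle them. We determine how much this can gain. The answer depends on *replication*, the number $r$ of pools in which one molecule may appear. If a model explains a fraction $\eta$ of the variance in activity, then no screen that pools molecules before sequencing them yields more than $O(\eta^{1/r})$ bits about the model per binary measurement. We find the minimax risk, up to constants for each $r$, in terms of pool size, hit rate, assay noise and model size. It improves linearly with pool size up to an explicit ceiling. Assuming one-way functions, the same law governs efficient training of some perfectly specified neural networks. At hit rate $\rho$, a network with $O(d)$ binary parameters can need $\Theta(d\,r\rho^{-1/r})$ measurements in polynomial time, although $O(d)$ suffice with unlimited computation.

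## 1 Introduction

Models of molecular activity are limited by the cost of measurements. When active molecules are rare, most individual tests are spent confirming that nothing happens. Testing mixtures is a natural remedy.

Weinstein et al. (2025) propose LIFT, which delivers $m$ random sequences per cell on average and trains a neural network on the mixed readouts. Earlier compressed screens measure every molecule several times. In LIFT's model each molecule is measured once, and generalization takes the place of repetition. Their analysis suggests that $n$ cells are then worth $nm$ ordinary datapoints. It assumes that activity is a sparse function of fixed, known features.

This leaves the central design questions open. Does the gain survive when features must be learned, or when they explain activity only in part? How large should $m$ be? And can generalization really replace repetition?

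**Overview and contributions** We answer these questions by optimizing over all pooling designs, including overlapping and adaptive ones (Section 2). We describe a simple replicated screen (Section 4), and prove three results (Section 5).

1. *Information.* For every model class, a binary measurement carries $O(\eta^{1/r})$ bits about the model (Theorem 5.2).
2. *Risk.* The effective dataset size is $n\min(m,m^*)$, up to a factor of order $r$, where
$$m^*=\frac{\max(\alpha,\,q^{1/r})}{r\rho}.$$
Here $\rho$ is the hit rate, $\alpha$ is the assay's false positive rate, and $q$ bounds the hit probability that the model assigns to any molecule (Theorem 5.3).
3. *Computation.* Even a perfect model can behave, for every efficient learner, as if $q$ were of order $\rho$. Pooling without replication then gains only a constant factor over individual testing. Measuring each molecule twice gains a factor of order $\rho^{-1/2}$ (Theorem 5.4).

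All three rest on one new inequality. It limits the number of active molecules that a screen can even weakly identify (Proposition 5.1).

## 2 Replicated Data Acquisition

We draw a library of molecules with independent features $X_i\sim p$. Each molecule is active or inactive, independently of the others:
$$Z_i\mid X_i\sim\mathrm{Bernoulli}(f(X_i)).$$
We want to learn $f$. The activity $Z_i$ belongs to the molecule, and is the same whenever it is tested. If $f$ takes values in $\{0,1\}$, features determine activity, as in LIFT. Other values describe features that miss part of the biophysics.

We summarize $f$ by its hit rate $\rho=\mathbb E_p f\in(0,1/2]$, an upper bound $q\ge \sup f$, and its explained variance
$$\eta=\frac{\mathrm{Var}_p f}{\rho(1-\rho)}\le 1 .$$

Measurement $t=1,\dots,n$ tests a pool $A_t\subseteq\{1,\dots,N\}$ and returns
$$Y_t\sim Q(\cdot\mid K_t),\qquad K_t=\sum_{i\in A_t}Z_i ,$$
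with fresh noise each time. The readout $Q$ takes $M\ge2$ possible values and is otherwise arbitrary. Our main example is the *hit readout*, which models a sorting gate: $Y_t=1$ if $K_t\ge1$, and $Y_t\sim\mathrm{Bernoulli}(\alpha)$ otherwise.

**Definition 2.1** (Designs). *A* blind *design draws a random seed $\omega$, independently of the molecules, and a finite library size $N(\omega)$. It chooses each $A_t$ as a function of $\omega$ and $Y_1,\dots,Y_{t-1}$. An* informed *design may also use $X_1,\dots,X_N$. A design has* replication *$r$ if, on every run, each molecule lies in at most $r$ pools. It has* multiplicity of infection (MOI) *$m$ if $\mathbb E\sum_t|A_t|\le nm$.*

The learner sees $\omega$, all features $X$ and all readouts $Y$. Individual testing and LIFT are blind designs with $r=1$. Randomized compressed screens, and retesting of positive pools, are blind designs with $r>1$.

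Throughout, logarithms are natural and $\|\cdot\|$ is the $L^2(p)$ norm. The letters $c,C$ denote positive absolute constants, which may change between lines.

## 3 Related Work

Our starting point is LIFT (Weinstein et al., 2025), which extends compressed screens (Yao et al., 2023; Liu et al., 2024). Jakobsen & Weinstein (2026) go on to synthesize a new, model-designed mixture in each round. We study pools formed from a given random library.

Learning from disjoint random pools is the case $r=1$. Sabato et al. (2010) show that such pools save labels when positives are rare, and study the best pool size. For learning from label proportions, Li et al. (2024) and Busa-Fekete et al. (2025) give upper and lower bounds. The latter find that, in the worst case, a pool is worth about one labelled example. Both behaviours appear in our rate at $r=1$. These analyses do not cover overlapping or adaptive pools.

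The exponent $1/r$ first arose in sparse group testing. Recovering all $k$ actives among $N$ items, with $r$ tests per item, takes at least order $rk(N/k)^{1/r}$ tests (Gandikota et al., 2019; Tan & Scarlett, 2020; Gebhard et al., 2022). Those bounds do not limit learning. A learner need not recover any individual label, and can use a huge library to combine faint evidence about many molecules. Our contribution is to bound that possibility. Our proof is an encoding argument, in the spirit of their counting bounds and of Rao (2020).

Our experimental design is a Poisson version of array testing (Phatarfod & Sudbury, 1994; Mutesa et al., 2021), tuned for estimation. Our hard networks follow Decatur et al. (2000) and Servedio (2000), whose concept classes leak a cryptographic key through rare examples. We also use the soft covering argument of Wyner (1975) and Han & Verdú (1993), and a uniform variant in the spirit of Goldfeld et al. (2016).

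## 4 Replicating Pooled Screens

### 4.1 Experimental Design

The screen consists of $\lfloor n/(rb)\rfloor$ independent blocks. It has two parameters, an integer $b$ and a load $\nu\le1/2$. Each block is run as follows.

*Sample a small library.* Draw $\mathrm{Poisson}(\nu/\rho)$ molecules from $p$ and amplify them. On average $\nu$ of them are active.

*Split it $r$ ways.* Give each molecule a uniformly random address in $\{1,\dots,b\}^r$. For each coordinate and each value, pool the molecules whose address has that value in that coordinate.

*Measure.* Read out the $rb$ pools and sequence their contents.

The design is blind and non-adaptive, with replication $r$ and MOI $\nu/(\rho b)$. At $r=1$ it is LIFT's Poisson delivery.

### 4.2 Model and Training

We fit $f$ by maximum likelihood over a class $\mathcal F$ with at most $2^d$ members. For example, $\mathcal F$ can consist of networks whose weights take $d$ bits to store. We place no restriction on the architecture or on the features it learns.

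## 5 Theory

### 5.1 Information per Measurement

Fix a blind design and its seed. Let
$$\pi_i=\mathbb P(Z_i=1\mid Y,Z_1,\dots,Z_{i-1}),\qquad W(\tau)=\mathbb E\sum_i Z_i\,\mathbb I(\pi_i\ge\tau).$$
So $W(\tau)$ counts the actives that can be recognized with confidence $\tau$, even when the activities of all earlier molecules are revealed.

**Proposition 5.1** (Weak identification). *For any library size, any readout, and any blind design with replication $r$,*
$$W(\tau)\le 300\,\frac nr\Big(\frac{2e\rho}{\tau}\Big)^{1/r}\qquad\text{for all }\tau\ge\tau_0:=2e\rho\,e^{r/8}.$$

Proof in Appendix A. The idea is to describe $Z$ by deleting the recognizable actives and recording only how the pool counts change. If there were too many, this description would be shorter than the entropy of $Z$. Summing over confidence levels gives our first main result.

**Theorem 5.2** (Replication law). *Draw $f$ from any prior on maps with hit rate $\rho$ and explained variance at most $\eta$. Every blind design with replication $r$ satisfies*
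$$I(f;\,\omega,X,Y)\le C\,n\,\eta^{1/r}\log M .$$

Proof in Appendix B. The bound involves neither the pool size nor the library size. Pooling can make each readout a full bit of entropy. But when $\eta$ is small and molecules are not repeated, almost none of that entropy concerns $f$.

### 5.2 Efficiency Gain

Consider the hit readout, and define the minimax risk
$$\mathcal R=\sup_{p,\mathcal F}\ \inf_{\text{design},\,\hat f}\ \max_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$
The supremum is over library distributions and classes of at most $2^d$ maps, each with values in $[0,q]$ and hit rate $\rho$. The infimum is over all estimators and all blind designs with $n$ pools, MOI $m$ and replication $r$.

**Theorem 5.3** (Minimax risk). *Let $0<2\rho\le q\le1$, $0\le\alpha\le1/20$ and $m>0$. Let $n,d,r$ be positive integers with $r\le\log(e/q)$. Define*
$$\beta=\max(\alpha,q^{1/r}),\qquad m^*=\frac{\beta}{r\rho},\qquad R(m)=\min\Big\{\rho q,\ \frac{d\,\beta^r}{n\min(m,m^*)}\Big\}.$$

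*(a) We have $cR(m)\le\mathcal R\le C\,rR(m)$.*

*(b) If $\alpha\le q^{1/r}/2$ and $m\ge rm^*$, then up to absolute constants*
$$\mathcal R\asymp\rho q\,\min\Big\{1,\ \frac{d\,r\,q^{-1/r}}{n}\Big\}.$$

*(c) If $d\ge32$, the lower bound $cR(\infty)$ holds even for informed designs, of any MOI, provided $n(1+\mathbb EN)\le2^{d/4}$.*

*The upper bounds are attained by the screen of Section 4.*

Proof in Appendix C. To read the result, note that $\rho q$ is the risk of guessing, and $\beta^r=\max(\alpha^r,q)$ acts as a noise variance. Raising the MOI multiplies the effective dataset size until $m$ reaches $m^*$. At $q=1$ and $r=1$, this confirms the linear gain predicted for LIFT, for arbitrary finite classes, up to $m^*=1/\rho$.

For imperfect models the gain stops much earlier. Without replication, $m^*=\max(\alpha,q)/\rho$. With a clean assay, pooling therefore gains no more than the enrichment $q/\rho$ that the model itself can deliver. Replication lifts this ceiling. For instance, take $\rho=10^{-5}$, $q=10^{-4}$ and $\alpha=0$. Then $m^*$ is $10$ at $r=1$, $500$ at $r=2$, and about $1500$ at $r=3$.

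Part (c) shows that, in the worst case, sequencing the library in advance does not raise the ceiling, unless the experiment is exponentially large in $d$.

### 5.3 Efficient Training

So far, a perfect model needs no replication. But maximum likelihood may take exponential time. We now ask what an efficient learner can extract. We give it noiseless counts, $Y_t=K_t$, so the lower bound also covers any noise it could simulate.

**Theorem 5.4** (Cost of efficient learning). *Assume there are one-way functions secure against polynomial-size circuits. Let $d\to\infty$, let $\rho=d^{-\Theta(1)}$ be a power of $1/2$, and let $1\le r\le\log(1/\rho)$. There is a ReLU network of polynomial size, with $3d$ binary parameters and outputs in $\{0,1\}$ on binary inputs, with the following properties.*

*Let $p$ be uniform and draw the parameters uniformly. The resulting $f$ has hit rate $(1+o(1))\rho$ with probability $1-o(1)$. Moreover:*

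*(a) With unlimited computation, $Cd$ unreplicated Poisson pools at MOI $1/\rho$ give $\|\hat f-f\|^2\le\rho/10$ with probability $1-o(1)$.*

*(b) In polynomial time, $Cdr\rho^{-1/r}$ blind, non-adaptive pools with replication $r$ give the same guarantee.*

*(c) For every polynomial-time blind design with $n$ pools and replication $r$, and every polynomial-time learner that outputs a Boolean circuit $\hat f$,*
$$\mathbb P\big(\|\hat f-f\|^2\le0.9\rho\big)\le\frac{Cn}{d\,r\rho^{-1/r}}+o(1).$$

Proof in Appendix D. Predicting that nothing is active has error about $\rho$, so (c) rules out even modest progress. The learner may use any architecture and any training method. At $r=1$ the efficient cost is $\Theta(d/\rho)$, which individual testing already achieves. The unreplicated data in (a) determine $f$ accurately, yet no efficient algorithm can recover it from them.

## 6 Discussion

We have determined how the value of a pooled measurement depends on replication. Generalization can replace repetition when the model is nearly perfect and computation is unlimited. If either condition fails, the gain from unreplicated pooling can vanish, while a second measurement of each molecule gives a polynomial improvement.

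**Limitations and assumptions** We treat binary activity. Theorems 5.2 and 5.3 take the overall hit rate as known. Theorem 5.3(a) leaves a gap of a factor $r$, which is at most logarithmic in $1/q$. Theorem 5.2 applies to every class, but the lower bounds in Theorems 5.3 and 5.4 concern particular hard classes. The network in Theorem 5.4 is artificial, and we do not claim that real binding landscapes are as hard. We report no experiments.

**Future directions** It remains open whether Theorem 5.4(c) extends to informed designs. It would also be useful to analyze viral delivery from a single bottlenecked library, which creates replication without explicit addresses.

## References

Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T., and Stemmer, U. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM J. Comput.*, 2000.

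Gandikota, V., Grigorescu, E., Jaggi, S., and Zhou, S. Nearly optimal sparse group testing. *IEEE Trans. Inf. Theory*, 2019.

Gebhard, O., Hahn-Klimroth, M., Parczyk, O., Penschuck, M., Rolvien, M., Scarlett, J., and Tan, N. Near-optimal sparsity-constrained group testing: Improved bounds and algorithms. *IEEE Trans. Inf. Theory*, 2022.

Goldfeld, Z., Cuff, P., and Permuter, H. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016.

Goldreich, O., Goldwasser, S., and Micali, S. How to construct random functions. *J. ACM*, 1986.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

Jakobsen, K. K. and Weinstein, E. N. Information-dense synthesis for molecular discovery. arXiv:2610.08495, 2026.

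Li, G., Chen, L., Javanmard, A., and Mirrokni, V. Optimistic rates for learning from label proportions. arXiv:2406.00487, 2024.

Liu, N. et al. Scalable, compressed phenotypic screening using pooled perturbations. *Nat. Biotechnol.*, 2024.

Mutesa, L. et al. A pooled testing strategy for identifying SARS-CoV-2 at low prevalence. *Nature*, 2021.

Phatarfod, R. M. and Sudbury, A. The use of a square array scheme in blood testing. *Stat. Med.*, 1994.

Rao, A. Coding for sunflowers. *Discrete Analysis*, 2020.

Sabato, S., Srebro, N., and Tishby, N. Reducing label complexity by learning from bags. *AISTATS*, 2010.

Servedio, R. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.*, 2000.

Tan, N. and Scarlett, J. Improved bounds and algorithms for sparsity-constrained group testing. arXiv:2004.03119, 2020.

Weinstein, E. N., Slabodkin, A., Gollub, M. G., Dobbs, K., Cui, X.-B., Zhang, F., Gurung, K., and Wood, E. B. Lifting biomolecular data acquisition. arXiv:2512.15984, 2025.

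Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Yao, D. et al. Scalable genetic screening for regulatory circuits using compressed Perturb-seq. *Nat. Biotechnol.*, 2023.

## A Proof of Proposition 5.1

We call a blind design with a fixed seed a *strategy*. The $Z_i$ are i.i.d. Bernoulli$(\rho)$. Write $Y_t$ as a function of $K_t$ and a noise variable $\xi_t$, with $\xi$ independent of $Z$.

We may assume $\tau\le1$. Define
$$U_i=Z_i\,\mathbb I(\pi_i\ge\tau),\qquad Z'=Z-U,\qquad D_t=\sum_{i\in A_t}U_i .$$
Then $W:=W(\tau)=\sum_i\mathbb E[\pi_i\mathbb I(\pi_i\ge\tau)]$, and replication gives $\sum_t\mathbb ED_t\le rW$.

The triple $(Z',D,\xi)$ determines $Y$. Indeed, $Y_{<t}$ determines $A_t$, then $K_t=D_t+\sum_{i\in A_t}Z_i'$, and then $\xi_t$ gives $Y_t$. Hence
$$H(Z)=H(Z\mid\xi)\le H(Z')+H(D)+H(Z\mid Z',Y).\tag{1}$$
We bound the three terms.

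First, entropy is at most cross-entropy. Under the law of $Z$, changing a one to a zero raises the log probability by $\log\frac{1-\rho}\rho$. So
$$H(Z')\le H(Z)-W\log\frac{1-\rho}{\rho}.$$

Second, cross-entropy against a geometric law gives, for any $s>0$,
$$H(D)\le srW-n\log(1-e^{-s}).$$

Third, $(Y,Z_{<i})$ determines $\pi_i$, and $Z_i=Z_i'$ whenever $\pi_i<\tau$. A Bernoulli$(\pi)$ variable has entropy at most $\pi\log(e/\pi)$. By the chain rule,
$$H(Z\mid Z',Y)\le\sum_iH(Z_i\mid Z_i',Y,Z_{<i})\le W\log(e/\tau).$$

Put $\ell=\frac1r\log\frac{\tau}{2e\rho}\ge\frac18$. Since $1-\rho\ge\frac12$, substitution into (1) yields
$$r(\ell-s)W\le-n\log(1-e^{-s}).$$
Take $s=\ell-\frac1{16}\ge\frac1{16}$. The right side is at most $ne^{-s}/(1-e^{-1/16})\le18ne^{-\ell}$. Thus $W\le288(n/r)e^{-\ell}$. ∎

## B Proof of Theorem 5.2

We prove a sharper bound, which is also used below. Say that a readout has *floor* $\alpha\in[0,1]$ if $\alpha Q(y\mid k+1)\le Q(y\mid k)$ for all $y,k$. Every readout has floor $0$, and the hit readout has floor $\alpha$.

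**Proposition B.1.** *Fix $f$, a strategy with replication $r$, and a readout with floor $\alpha$. Let $J=I(X;Y)$, $\kappa=\mathrm{Var}_pf/\rho^2$ and $\tau_1=\min(1,2\rho/\alpha^r)$, with $\tau_1=1$ if $\alpha=0$.*

*(i) If $r=1$, then $J\le n\log\frac1{1-\eta}$.*

*(ii) If $r\ge2$, then*
$$J\le C\,\frac nr\int_0^{\tau_1}\frac{\kappa}{1+\kappa\tau}\Big(\frac\rho\tau\Big)^{1/r}d\tau+C\kappa\rho\,e^{r/8}\,n\log M .$$

*(iii) Let $h$ be the expected number of active molecules that enter some pool. Then $J\le8\kappa\tau_1h$, and $h\le\rho\,\mathbb E\sum_t|A_t|$.*

*Proof of (i).* Given $Y_{<t}$, the molecules in $A_t$ are untested. They are therefore still i.i.d., and independent of the others. By the chain rule and data processing, it suffices to bound $I(X_{1:s};K)$ for one fresh pool of any size $s$.

Let $\chi_i=(Z_i-\rho)/\sqrt{\rho(1-\rho)}$ and $g_i=(f(X_i)-\rho)/\sqrt{\rho(1-\rho)}$. Write $\chi_T$ and $g_T$ for products over $i\in T$. Since $\mathbb P(Z\mid X)/\mathbb P(Z)=\prod_i(1+g_i\chi_i)$,
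$$L(X,K):=\frac{\mathbb P(K\mid X)}{\mathbb P(K)}=\sum_Tg_T\,\mathbb E[\chi_T\mid K].$$
By exchangeability, for $|T|=j$ the variable $\mathbb E[\chi_T\mid K]$ is the average of the $\binom sj$ orthonormal variables $\chi_{T'}$ with $|T'|=j$. Its second moment is $1/\binom sj$. The $g_T$ are orthogonal, with $\mathbb Eg_T^2=\eta^{|T|}$. Under the product of the marginals, therefore, $\mathbb EL^2=\sum_{j=0}^s\eta^j$. Jensen's inequality gives $I(X_{1:s};K)\le\log\mathbb EL^2\le\log\frac1{1-\eta}$.

*Preliminaries for (ii) and (iii).* Let $V=f/\rho-1$, so that $\mathbb E_pV=0$, $\mathbb E_pV^2=\kappa$ and $\mathbb E_p|V|\le2$. Given $Z_i$, the feature $X_i$ is independent of $(Y,Z_{<i})$. Its density relative to $p$, given $(Y,Z_{<i})$, is thus
$$\pi_i\frac f\rho+(1-\pi_i)\frac{1-f}{1-\rho}=1+aV,\qquad a=\frac{\pi_i-\rho}{1-\rho}.$$
Let $\Psi(\pi_i)$ be the KL divergence of this law from $p$. The $X_i$ are independent, and $X_{<i}$ is independent of $(X_i,Y)$ given $Z_{<i}$. Hence
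$$J=\sum_iI(X_i;Y,X_{<i})\le\sum_iI(X_i;Y,Z_{<i})=\sum_i\mathbb E\Psi(\pi_i).\tag{2}$$

We use two bounds on $\Psi$:
$$\Psi(\pi)\le4\kappa(\pi-\rho)^2,\qquad\qquad\Psi(\pi)\le4\pi\log(1+\kappa\pi)\quad\text{for }\pi\ge\rho.\tag{3}$$
The first is $\mathrm{KL}\le\chi^2$. For the second, we may assume $\kappa>0$. We have $(1+u)\log(1+u)-u\le2|u|\log(1+|u|)$ for $u\ge-1$. With $\lambda=\mathbb E_p|V|$, Jensen's inequality under the weight $|V|/\lambda$ gives
$$\Psi(\pi)\le2a\,\mathbb E_p\big[|V|\log(1+a|V|)\big]\le2a\lambda\log(1+a\kappa/\lambda).$$
This increases in $\lambda\le2$ and in $a\le\pi$, which proves (3).

Finally, the likelihood of a readout sequence $y$ is $\prod_tQ(y_t\mid\sum_{i\in A_t(y_{<t})}z_i)$. Changing $z_i$ from $0$ to $1$ affects at most $r$ factors, and multiplies each by at most $1/\alpha$. So $\pi_i\le\frac{\rho}{1-\rho}\alpha^{-r}$, and hence $\pi_i\le\tau_1$.

*Proof of (ii).* Split (2) according to whether $\pi_i\ge\tau_0$. Write $\log(1+\kappa\pi)=\int_0^\pi\frac{\kappa\,d\tau}{1+\kappa\tau}$. By (3), the terms with $\pi_i\ge\tau_0$ contribute at most
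$$4\int_0^{\tau_1}\frac{\kappa}{1+\kappa\tau}\,W(\max(\tau,\tau_0))\,d\tau.$$
Proposition 5.1 bounds this by the first term in (ii).

The Bernoulli divergence satisfies $\mathrm{kl}(\pi,\rho)\ge(\pi-\rho)^2/(2\max(\pi,\rho))$. The remaining terms therefore contribute at most
$$8\kappa\tau_0\sum_i\mathbb E\,\mathrm{kl}(\pi_i,\rho)=8\kappa\tau_0\,I(Z;Y)\le8\kappa\tau_0\,n\log M.$$

*Proof of (iii).* The event $E_i$ that molecule $i$ is tested is determined by $Y$. Off $E_i$, the likelihood does not involve $z_i$, so $\pi_i=\rho$. Since $\mathbb E\pi_i=\rho$, we get
$$h=\sum_i\mathbb E[\pi_i\mathbb I(E_i)]=\rho\sum_i\mathbb P(E_i)\le\rho\,\mathbb E\sum_t|A_t|.$$
Also $\sum_i\mathbb E(\pi_i-\rho)^2\le\sum_i\mathbb E[(\pi_i^2+\rho^2)\mathbb I(E_i)]\le(\tau_1+\rho)h\le2\tau_1h$. Apply (2) and (3). ∎

*Proof of Theorem 5.2.* Given $\omega$, neither the marginal law of $X$ nor that of $Y$ depends on $f$. So
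$$I(f;\omega,X,Y)=I(f;X\mid Y,\omega)\le I(X;f,Y\mid\omega)=I(X;Y\mid f,\omega),\tag{4}$$
and it suffices to bound $J$. If $\eta\ge e^{-r}$, use $J\le n\log M$. Otherwise, for $r=1$ use (i). For $r\ge2$ use (ii) and $\kappa\rho\le\eta$. The integral is at most
$$(\kappa\rho)^{1/r}\int_0^\infty\frac{u^{-1/r}}{1+u}\,du\le(2+r)\eta^{1/r},$$
and $\kappa\rho e^{r/8}\le\eta^{7/8}\le\eta^{1/r}$. ∎

We will also need a standard tail bound. For discrete $B,Y$, let $L=\mathbb P(Y\mid B)/\mathbb P(Y)$. The negative part of $\log L$ has mean at most $1/e$, because $x\log(1/x)\le1/e$. Markov's inequality gives
$$\mathbb P(\log L>t)\le\frac{I(B;Y)+1}{t}\qquad(t>0).\tag{5}$$

## C Proof of Theorem 5.3

### C.1 Upper bounds

Use the screen of Section 4 with $b\ge20$ and $\nu=\min(\frac12,m\rho b)$. It has MOI $m$. Put $v=(\alpha+1/b)^r\le\frac1{10}$. Let $P_f$ be the law of the data from one block, and write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We claim that for $f,f'\in\mathcal F$,
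$$\mathsf H^2(P_f,P_{f'})\ge\frac{\nu\,\|f-f'\|^2}{1200\,\rho\,(q+v)}.\tag{6}$$

Let $\Delta=f-f'$, which has mean zero, and let $G=\|\Delta\|^2/\rho$. Call an address *positive* if all $r$ of its pools read $1$. Let $\Gamma$ be the fraction of positive addresses, let $\phi=\mathbb I(\Gamma\le2v)$, and define
$$T=\phi\sum_{i\text{ at a positive address}}\Delta(X_i).$$

Condition on the readouts and on the addresses of the $K\sim\mathrm{Poisson}(\nu)$ actives. Their joint law is the same under $f$ and $f'$. Under $f$, all actives lie at positive addresses, and have independent features with law $fp/\rho$. The inactive molecules at positive addresses form an independent Poisson process with intensity $\Gamma\nu(1-f)p/\rho$.

Put $\mu_f=\mathbb E_p[f\Delta]/\rho$. Then $T$ has conditional mean $\phi(K-\nu\Gamma)\mu_f$ and conditional variance at most $\phi(qK+\nu\Gamma)G$. By Cauchy–Schwarz, $\mu_f^2\le qG$. Since $\mathbb EK^2\le3\nu/2$,
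$$\mathbb E_fT^2\le G\big[q\nu+2v\nu+q(\tfrac32\nu+4v^2\nu^2)\big]\le3G\nu(q+v).$$
The same bound holds under $f'$.

Given $K=1$, the $r$ coordinates are independent, so $\mathbb E[\Gamma\mid K=1]=\big(\frac{1+(b-1)\alpha}{b}\big)^r\le v$. Hence $\mathbb P(\phi=1\mid K=1)\ge\frac12$. As $\mu_f-\mu_{f'}=G$,
$$\mathbb E_fT-\mathbb E_{f'}T=G\,\mathbb E[\phi(K-\nu\Gamma)]\ge G\big(\tfrac12\nu e^{-\nu}-2v\nu\big)\ge\frac{G\nu}{10}.$$
Cauchy–Schwarz gives $(\mathbb E_fT-\mathbb E_{f'}T)^2\le2\mathsf H^2(P_f,P_{f'})(\mathbb E_fT^2+\mathbb E_{f'}T^2)$. This proves (6).

Suppose there are $n_0=\lfloor n/(rb)\rfloor\ge1$ blocks. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $f'$ has likelihood at least that of the true $f$ with probability at most $\exp(-n_0\mathsf H^2(P_f,P_{f'})/2)$. A union bound and integration give $\mathbb E\,\mathsf H^2(P_{\hat f},P_f)\le2(d\log2+1)/n_0$. By (6),
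$$\mathbb E\|\hat f-f\|^2\le\frac{C\,d\,r\,(q+v)}{n}\max\Big(2\rho b,\frac1m\Big).\tag{7}$$
Any two members of $\mathcal F$ are within squared distance $2\rho q$. So the risk is also at most $2\rho q$, and (7) remains true when $n<rb$.

For (a), take $b=\lceil20r/\beta\rceil$. Then $v\le2\beta^r$ and $\rho b\le21/m^*$, so the risk is at most $CrR(m)$. For (b), take $b=\lceil20/\beta\rceil$. Then $v\le q$ and $\max(2\rho b,1/m)\le42/(rm^*)$, so the risk is at most $CR(m)$. In this case $R(m)$ equals the expression in (b).

### C.2 Lower bound for blind designs

Let $p$ put mass $2\rho/q$ uniformly on the cube $\{\pm1\}^{2^d}$, and the rest on one inert point. For $w\in\{1,\dots,2^d\}$ and $0<\epsilon\le\frac12$, let $f_w$ vanish at the inert point, and set
$$f_w(x)=\tfrac q2(1+\epsilon x_w)$$
on the cube. Each $f_w$ has hit rate $\rho$, and $\|f_w-f_{w'}\|^2=\rho q\epsilon^2$ for $w\ne w'$. Draw $w$ uniformly, and let $f_{\hat w}$ be the map nearest to $\hat f$. The risk is at least $\frac14\rho q\epsilon^2\,\mathbb P(\hat w\ne w)$.

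Condition on $\omega$ and on the set $S$ of non-inert molecules. Both are independent of $w$. What remains is a strategy on $S$, to which Proposition B.1 applies with hit rate $q/2$, $\kappa=\epsilon^2$ and $\tau_1=q/\beta^r$. We claim that every such strategy has
$$J\le C\epsilon^2\,\frac{nq\beta^{1-r}}{r}=C\epsilon^2\,\frac{\rho q}{\beta^r}\,nm^*.\tag{8}$$

For $r=1$ this follows from (i), since $\eta\le\epsilon^2q\le\frac14$. For $r\ge2$, the integral in (ii) is at most $2\epsilon^2q^{1/r}\tau_1^{1-1/r}=2\epsilon^2q\beta^{1-r}$. For the second term in (ii), note that $q\le e^{1-r}$ and $\alpha\le\frac1{20}$ imply $\beta\le e^{-1/2}$. Hence $re^{r/8}\le C\beta^{1-r}$, and (8) follows.

Next, average the first bound of (iii) over $(\omega,S)$, and apply its second bound to the full library. The average of $J$ is at most $8\epsilon^2(q/\beta^r)\rho nm$. Choose
$$\epsilon^2=\min\Big\{\frac14,\ \frac{c\,d\,\beta^r}{\rho q\,n\min(m,m^*)}\Big\},$$
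with $c$ small enough that the smaller of the two bounds on $J$ is at most $d/50$. By (4), applied given $S$, the data carry at most $d/50$ nats about $w$.

If $\mathbb P(\hat w\ne w)\le\frac1{10}$, Fano's inequality would give $d\log2-d/50\le0.33+0.07d$. This is false for $d\ge1$. So the risk is at least $cR(m)$, which completes (a) and (b).

### C.3 Lower bound for informed designs

Use the same class with $m=\infty$, so that (8) is at most $d/50$ for every strategy. Condition on $(\omega,S)$, including any randomness of the estimator in $\omega$. The vectors $B^w=(X_{i,w})_{i\in S}$ are independent and uniform on $\{\pm1\}^S$.

A *transcript* is a list $\sigma=(A_1,y_1,\dots,A_n,y_n)$. There are at most $2^{n(N+1)}$ of them. For $B\in\{\pm1\}^S$, define
$$\ell_\sigma(B)=\mathbb E\prod_tQ\Big(y_t\,\Big|\sum_{i\in A_t\cap S}Z_i\Big),\qquad Z_i\sim\mathrm{Bernoulli}\big(\tfrac q2(1+\epsilon B_i)\big)\text{ independently}.$$
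Let $\bar\ell_\sigma$ be its mean over uniform $B$, and discard transcripts with $\bar\ell_\sigma=0$. Put $L_\sigma=\ell_\sigma/\bar\ell_\sigma$, $\Lambda=2^{d/4}$ and $L'_\sigma=L_\sigma\mathbb I(L_\sigma\le\Lambda)$. Define
$$\delta=\max_\sigma\Big(\mathbb E_BL'_\sigma(B)-2^{-d}\sum_wL'_\sigma(B^w)\Big).$$
Hoeffding's maximal inequality gives $\mathbb E[\delta\mid\omega,S]\le\Lambda2^{-d/2}\sqrt{n(N+1)}$. By the size assumption, $\mathbb E\delta\le2^{-d/8}$.

Now condition also on $X$. The index $w$ is still uniform, and the informed design becomes a fixed strategy. The sums below run over the transcripts consistent with that strategy. Transcript $\sigma$ has probability $\ell_\sigma(B^w)$ under $w$, and $\sum_\sigma\bar\ell_\sigma=1$. Therefore
$$\mathbb P\big(L_\sigma(B^w)\le\Lambda\big)=\sum_\sigma\bar\ell_\sigma\,2^{-d}\sum_wL'_\sigma(B^w)\ge\sum_\sigma\bar\ell_\sigma\,\mathbb E_BL'_\sigma(B)-\delta .$$
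The last sum is the probability that the likelihood ratio is at most $\Lambda$ when the same strategy is run blindly on a fresh uniform $B$. By (5) and (8), it is at least $1-(d/50+1)/\log\Lambda$.

For each transcript, the estimator names only one index. So $\mathbb P(\hat w=w,\ L_\sigma(B^w)\le\Lambda)\le\Lambda2^{-d}$. Averaging, for $d\ge32$,
$$\mathbb P(\hat w=w)\le\frac{d/50+1}{(d/4)\log2}+2^{-d/8}+2^{-3d/4}<\frac12 .$$
This proves (c). ∎

## D Proof of Theorem 5.4

**The network.** Write $\rho=2^{-k}$. One-way functions yield a pseudorandom function family $F_s:\{0,1\}^d\to\{0,1\}^k$, with keys $s\in\{0,1\}^d$ (Goldreich et al., 1986; Håstad et al., 1999). That is, $F$ is computable in polynomial time, and no polynomial-size oracle circuit distinguishes $F_s$, for uniform $s$, from a random function with non-negligible advantage.

An input is $x=(z,u,a,a_0)\in\{0,1\}^4\times\{0,1\}^d\times\{0,1\}^{2d}\times\{0,1\}$. Call it a *hint* if $z=0$. The parameters are $s_0,s_1,v\in\{0,1\}^d$. With inner products modulo $2$, define
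$$f(x)=\begin{cases}\mathbb I\big(\langle a,(s_1,v)\rangle=a_0\big)\;\mathbb I\big(F_{s_0}(u)\text{ begins with }k-1\text{ zeros}\big),&z=0,\\[2pt] \mathbb I\big(F_{s_1}(u)=0\big),&z\ne0.\end{cases}$$
This is a polynomial-size Boolean circuit in the input and the parameters. It is therefore a polynomial-size ReLU network, with the parameters as biases.

For all but an $o(1)$ fraction of keys, the two conditions on $u$ hold with probabilities $(1+o(1))2\rho$ and $(1+o(1))\rho$. Otherwise, estimating these probabilities by sampling would distinguish $F$ from a random function. For such keys the hit rate is $(1+o(1))\rho$, and hints contribute $(1+o(1))\rho/16$ of it.

**Part (a).** Output any parameters consistent with all counts. Suppose $\|f'-f\|^2>\rho/10$. In one pool, the difference between the two counts is a difference of independent Poisson variables, one of which has mean at least $1/20$. The largest atom of a Poisson law does not increase with its mean, since convolution cannot increase it. So the counts agree with probability at most $e^{-1/20}$. With $n=60d$, the failure probability is at most $2^{3d}e^{-3d}=o(1)$.

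**Part (b).** Let $b=\lceil\rho^{-1/r}\rceil$. In each block, place $1/\rho$ molecules at distinct addresses in $\{1,\dots,b\}^r$, and pool as in Section 4. If the block has exactly one active, the counts show this and reveal its address. This happens, with the active being a hint, with probability $(1+o(1))/(16e)>1/50$.

So $200d$ blocks, using at most $400dr\rho^{-1/r}$ pools, give $3d$ active hints with probability $1-o(1)$. Their vectors $a$ are independent and uniform, and so span $\mathbb F_2^{2d}$ with probability at least $1-2^{-d}$. Gaussian elimination recovers $(s_1,v)$. Output $\hat f(x)=\mathbb I(z\ne0)\,\mathbb I(F_{s_1}(u)=0)$. Its error is $(1+o(1))\rho/16$.

**Part (c).** Run the design and the learner, followed by a test. The test draws $d/\rho$ fresh non-hint inputs, and accepts if $\hat f$ misclassifies at most a fraction $0.98\rho$ of them. If $\|\hat f-f\|^2\le0.9\rho$, the error on non-hints is at most $0.96\rho$. The test then accepts with probability $1-o(1)$, by Chernoff's bound. So it suffices to bound the acceptance probability. We modify the experiment in three steps.

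*Step 1.* Replace $F_{s_0}$ by a random function. The key $s_0$ is used nowhere else, so the acceptance probability changes by $o(1)$. The strings $u_i$ are distinct with probability $1-o(1)$. We may therefore take the hint activities to be conditionally independent, with
$$Z_i\sim\mathrm{Bernoulli}(2\rho B_i(v)),\qquad B_i(v)=\mathbb I\big(\langle a_i,(s_1,v)\rangle=a_{0,i}\big).$$

*Step 2.* Replace the hint activities by i.i.d. Bernoulli$(\rho)$ variables, independent of everything else. We bound the effect in total variation.

Condition on $\omega$, $s_1$, all $(z_i,u_i)$, and all features of non-hints. The non-hint activities are now fixed. Subtracting them from the counts leaves a strategy on the hints, with readouts $Y$ taking at most $N+1$ values. Let $\Xi$ list the pairs $(a_i,a_{0,i})$ of the hints. The learner and the test depend only on $(\Xi,Y)$, the conditioned variables and fresh randomness.

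Consider this strategy with $B$ uniform and $Z_i\sim\mathrm{Bernoulli}(2\rho B_i)$. Proposition B.1 applies with $\kappa=1$, and gives, for large $d$,
$$J=I(B;Y)\le Cn\rho^{1/r}/r.$$
For $r=1$ this is (i). For $r\ge2$, the integral in (ii) is at most $2\rho^{1/r}$. The second term is at most $Cn\rho^{7/8}\log(N+1)\le Cn\rho^{1/2}/r$, because $r$ and $\log(N+1)$ are $O(\log d)$.

Let $L(B,y)=\mathbb P(y\mid B)/\mathbb P(y)$. After Step 2, $\Xi$ is uniform and $Y$ is independent of it, with law $\mathbb P(y)$. Write $\mathbb E_0$ for expectation under this law. Relative to it, the law of $(\Xi,Y)$ before Step 2 has density
$$2^{-d}\sum_vL(B(v),Y).$$
Split $L=L'+L''$, where $L'=L\,\mathbb I(L\le2^{d/2})$. For uniform $\Xi$, the vectors $B(v)$ are uniform and pairwise independent. So for each $y$, the variance of $2^{-d}\sum_vL'(B(v),y)$ is at most $2^{-d}\,\mathbb E_B[L'^2]\le2^{-d/2}$. Its mean is $1-\mathbb E_BL''$.

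By (5), $\mathbb E_0L''\le3(J+1)/d$. The total variation distance is therefore at most
$$2^{-d/4}+\mathbb E_0L''\le\frac{Cn\rho^{1/r}}{rd}+o(1).$$

*Step 3.* The key $s_1$ is now used only through evaluations of $F_{s_1}$. Replace this by a random function, at a further cost of $o(1)$. Barring a collision among the strings $u$, the test labels are now i.i.d. Bernoulli$(\rho)$ and independent of the predictions. Given the predictions, each is independently wrong with probability at least $\rho$. By Chernoff's bound, the test accepts with probability $o(1)$.

Adding the three changes proves (c). ∎
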